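\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vgrad}{\nabla^{\mathrm v}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{Second variations of invariant measures and a dimensional threshold for Jacobi's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invariance of a closed measure under the Euler-Lagrange flow is detected by the first variation of the action along the exact horizontal variations. We ask whether the second variation along this class detects conjugate points.

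With at most two degrees of freedom it does, for every invariant measure. With three or more it does not: we construct smooth invariant measures of mechanical systems that have conjugate points and whose second variation is nonnegative on the whole class.

For the Liouville measure of a geodesic flow, this second variation is the quadratic form in the Pestov identity. We obtain a converse to the Pestov inequality in dimensions two and three, and counterexamples in every higher dimension.
\end{abstract}

\tableofcontents

\section{Introduction}

Fix the time interval $I=[-1,1]$ and a smooth Lagrangian $L=L(x,v,t)$ on $T\R^n\times I$ whose Hessian $L_{vv}$ is positive definite. A curve $\gamma\colon I\to\R^n$ is recorded by the measure $\mu_\gamma$ that integrates functions along $(\gamma(t),\dot\gamma(t),t)$, and its action is $\int L\,d\mu_\gamma$. We call $\gamma$ an \emph{orbit} if it solves the Euler-Lagrange equations on all of $I$. An \emph{invariant measure} is a superposition
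\[\mu=\int\mu_\gamma\,d\nu(\gamma),\]
where $\nu$ is a finite, positive, compactly-supported measure on the set of orbits. The elements of $\supp\nu$ are the \emph{orbits of $\mu$}.

R\'ios-Zertuche \cite{rz} proved that, among the closed measures with closed velocities, the invariant ones are the critical points of the action for a particular class of deformations, the exact horizontal variations. At an invariant measure these can be realized as follows.

\begin{defn}
A \emph{field} is a smooth map $F\colon T\R^n\times I\to\R^n$ that vanishes at $t=\pm1$. It is \emph{exact} if $F=L_{vv}^{-1}f_v$ for some smooth function $f$. The \emph{horizontal variation} of $\mu$ along $F$ is
\[\mu_s=\int\mu_{\gamma_s}\,d\nu(\gamma),\qquad \gamma_s(t)=\gamma(t)+sF(\gamma(t),\dot\gamma(t),t).\]
We say that $\mu$ is \emph{exactly stable} if $\frac{d^2}{ds^2}\big|_{s=0}\int L\,d\mu_s\geq0$ for every exact field.
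\end{defn}

This second derivative equals $\int Q_\gamma(F)\,d\nu(\gamma)$, where $Q_\gamma$ is the index form of $\gamma$. By Jacobi's theorem, $Q_\gamma$ takes a negative value if, and only if, $\gamma$ \emph{has conjugate points}, by which we mean that a nonzero Jacobi field vanishes twice in $(-1,1)$.

If all fields were allowed, Jacobi's theorem would pass to measures at once: extend a negative direction of one orbit to its neighbors, and cut it off. For $n\geq2$, however, a cutoff destroys exactness. So it is natural to ask whether the class that yields the Euler-Lagrange equations also yields Jacobi's condition. The answer depends on $n$; the two halves are proved in Sections \ref{sec:characterization} and \ref{sec:insufficiency}.

\begin{thm}\label{thm:main}\leavevmode
\begin{enumerate}
\item\label{it:low} Let $n\leq2$. An invariant measure is exactly stable if, and only if, none of its orbits has conjugate points.
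\item\label{it:high} For every $n\geq3$ there are a smooth Lagrangian of the form $\frac12|v|^2-V(x,t)$ and an exactly stable invariant measure, with a smooth density, that gives positive mass to the orbits with conjugate points.
\end{enumerate}
\end{thm}

No regularity of the measure is assumed in item \ref{it:low}.

The question has a geometric counterpart. Let $M$ be a Riemannian manifold of dimension $d\geq2$, not necessarily complete, and let $X$ be the geodesic vector field on the unit tangent bundle $SM$. For the length functional, the exact fields are the vertical gradients $\vgrad u$ of functions on $SM$; see Section \ref{sec:geodesic}. The second variation of the Liouville measure along $\vgrad u$ is therefore the quadratic form computed by the Pestov identity (Theorem \ref{thm:pestov}), and exact stability becomes the \emph{Pestov inequality}
\begin{equation}\label{eq:pestov}
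\|\vgrad Xu\|^2\geq(d-1)\|Xu\|^2\qquad\text{for all }u\in C_c^\infty(SM).
\end{equation}
This is the basic energy estimate for the geodesic X-ray transform \cite{ps,psu}, and it is classically deduced from the absence of conjugate points. We determine when that deduction can be reversed.

\begin{thm}\label{thm:riemannian}\leavevmode
\begin{enumerate}
\item\label{it:rlow} If $d\leq3$ and \eqref{eq:pestov} holds, then every geodesic with conjugate points is periodic. In particular, if the nonperiodic geodesics are dense in $SM$, then $M$ has no conjugate points.
\item\label{it:rhigh} For every $d\geq4$ there is a conformally Euclidean metric on a bounded domain of $\R^d$ that has conjugate points, has no periodic geodesics, and satisfies \eqref{eq:pestov}.
\end{enumerate}
\end{thm}

Let us indicate where the threshold comes from. Along each orbit, a rapidly oscillating exact field looks like a scalar multiple $cJ$ of a Jacobi field, and $Q_\gamma(cJ)=\int\dot c^2|J|^2dt$ is nonnegative even if there are conjugate points. Negative values appear when $c$ has a pole at a zero of $J$. Exactness ties together the residues on all the orbits through a point, so an average over those orbits decides the sign. The possible gain is the integral of $|J(t)|^{-2}$ over $t$ and over the initial derivative of $J$. At a simple conjugate point this integral diverges precisely when $n\leq2$. For $n\geq3$ we turn its convergence into a Hardy inequality, for systems in which the focusing direction turns as the orbit varies.

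The closest earlier work that we know of concerns the X-ray transform in the presence of conjugate points. Monard, Stefanov and Uhlmann \cite{msu} showed that on surfaces they cause a cancellation of singularities, and the case $d=2$ of Theorem \ref{thm:riemannian} is in that spirit. Stefanov and Uhlmann \cite{su}, and Holman and Uhlmann \cite{hu}, showed that for $d\geq3$ conjugate points can be a lower-order perturbation, under a graph condition on a canonical relation. Item \ref{it:twist} of Lemma \ref{lem:lens} plays the role of that condition here. Those results give estimates up to constants and compact errors. They do not decide \eqref{eq:pestov}, whose constant is sharp, and for which the transition occurs one dimension later. To our knowledge, the second variation along the exact class has not been studied before.

\begin{rmk}
The exception for periodic geodesics is needed. On the round projective space, a normal field along a geodesic is antiperiodic with antiperiod $\pi$, so Wirtinger's inequality gives \eqref{eq:pestov}. The domains in item \ref{it:rhigh} of Theorem \ref{thm:riemannian} are thin tubes. We do not know whether there are examples that are closed and have a nonperiodic geodesic with conjugate points.
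\end{rmk}

\section{Second variations of invariant measures}

\subsection{Setting}

A dot denotes differentiation along orbits. The index form is
\[Q_\gamma(F)=\int_Iq(F,\dot F)\,dt,\qquad q(F,Y)=L_{xx}(F,F)+2L_{xv}(F,Y)+L_{vv}(Y,Y).\]
Quadratic forms are extended to complex fields as Hermitian forms, which does not affect their nonnegativity.

We often use the momentum $p=L_v$ as the coordinate on the fibers. The exact fields are then those of the form $f_p$, and the flow preserves $dx\,dp$. If $f$ is constant along orbits, its Hamiltonian vector field $(f_p,-f_x)$ is preserved by the flow, so $f_p$ is a Jacobi field along each orbit.

\subsection{Characterization with at most two degrees of freedom}\label{sec:characterization}

In this subsection, lengths of vectors along an orbit are measured with $L_{vv}$. Let $t_1<t_*<T$ be times in the domain of the orbits, with $t_1$ in its interior. Let $\theta$ be a smooth function, equal to $1$ near $t_1$, that vanishes for $t\geq t_*$ and near the initial time. Put
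\[a(t)=\frac{\theta(t)}{t-t_1}.\]
If $J(t_1)=0$, then $aJ$ is smooth.

\begin{lem}\label{lem:pole}
Consider orbits with nonzero Jacobi fields $J$ vanishing at $t_1$, depending smoothly on a parameter in a manifold $Y$. Let $m$ be a Radon measure on $Y$. Assume that
\[\int_Y\big[Q_\gamma((a+c)J)-Q_\gamma(aJ)\big]\,dm\geq-C_0\]
for all $c\in C_c^\infty((t_1,T)\times Y)$. Then
\[\int_Y|\dot J(t_1)|^4\int_{t_*}^T\frac{dt}{|J(t)|^2}\,dm\leq C_0.\]
\end{lem}
\begin{proof}
Since $c$ vanishes near $t_1$, formula \eqref{eq:scalar} shows that the expression in brackets equals $\int(2\dot a\dot c+\dot c^2)|J|^2dt$. Take $\delta>0$ and $\chi\in C_c^\infty((t_*,T)\times Y)$ with $0\leq\chi\leq1$, and set
\[b=|\dot J(t_1)|^2,\qquad\sigma=\frac{b\chi}{|J|^2+\delta},\qquad S=\int\sigma\,dt.\]
Let $\beta\in C_c^\infty(1,2)$ have integral one. For small $\varepsilon>0$, define $c$ by $c(t_1)=0$ and
\[\dot c=\frac S\varepsilon\,\beta\Big(\frac{t-t_1}\varepsilon\Big)-\sigma.\]
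This function is admissible. As $t\to t_1$ we have $\dot a|J|^2\to-b$ and $|J|^2=O((t-t_1)^2)$, locally uniformly on $Y$. Hence, as $\varepsilon\to0$, the bracket tends to
\[-2bS+\int\sigma^2|J|^2dt\leq-bS.\]
Thus $\int bS\,dm\leq C_0$. Now let $\chi$ increase to $1$ and $\delta$ decrease to $0$.
\end{proof}

\begin{rmk}\label{rmk:divergence}
Let $n\leq2$, let $B(t)$ be a smooth family of $n\times n$ matrices, and suppose that $B(t_2)\xi_0=0$ with $\xi_0\neq0$. Near $(t_2,\xi_0)$,
\[|B(t)\xi|^2\leq C\big((t-t_2)^2+\operatorname{dist}(\xi,\R\xi_0)^2\big).\]
The right-hand side is a sum of $n$ squares of independent coordinates, so $|B(t)\xi|^{-2}$ is not integrable near that point.
\end{rmk}

\begin{proof}[Proof of item \ref{it:low} of Theorem \ref{thm:main}]
If no orbit of $\mu$ has conjugate points, then all the forms $Q_\gamma$ are nonnegative.

Conversely, let $\mu$ be exactly stable, and suppose that one of its orbits has conjugate times $t_1<t_2$ in $(-1,1)$. By Section \ref{sec:index}, all nearby orbits have a time conjugate to $t_1$ in $(t_*,1)$, provided $t_*$ is close to $t_1$. These orbits form a set of positive $\nu$-measure.

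Regard the orbit $\gamma$ through $(x,v,t)$ as a function of that point. For $\xi\in\R^n$, the function $\xi\cdot\gamma(t_1)$ is constant along orbits. So $J=\partial_p(\xi\cdot\gamma(t_1))$ is a Jacobi field, namely the one with $J(t_1)=0$ and $L_{vv}\dot J(t_1)=-\xi$. Given a smooth function $c(t,\gamma)$ with compact support in $t_1<t<1$, put
\[f=\theta(t)\,\frac{e^{i\lambda\xi\cdot\gamma(t_1)}-e^{i\lambda\xi\cdot x}}{t-t_1}+c\,e^{i\lambda\xi\cdot\gamma(t_1)}.\]
The numerator vanishes identically at $t=t_1$. Hence $f$ is smooth near $\supp\mu$, and we extend it by a cutoff. Because $e^{i\lambda\xi\cdot x}$ does not depend on $p$,
\[\frac{f_p}{i\lambda}=e^{i\lambda\xi\cdot\gamma(t_1)}\Big((a+c)J+\frac{c_p}{i\lambda}\Big).\]
The exponential is constant along orbits and has modulus one. Letting $\lambda\to\infty$ in the stability inequality, we get
\[\int Q_\gamma((a+c)J)\,d\nu\geq0.\]

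We now allow $c$ to depend on $\xi$, and integrate over $1<|\xi|<2$. Lemma \ref{lem:pole} applies with $dm=d\nu\,d\xi$. It shows that, for $\nu$-almost every orbit, $|J|^{-2}$ is integrable over $t_*<t<1$, $1<|\xi|<2$. This contradicts Remark \ref{rmk:divergence}.
\end{proof}

\subsection{Geodesic flows}\label{sec:geodesic}

For a compactly-supported field $Z$ on $SM$ with $Z(x,v)\perp v$, let
\[\mathcal Q(Z)=\int_{SM}|XZ|^2-\langle R(Z,v)v,Z\rangle,\]
where the integral is with respect to the Liouville measure. By Theorem \ref{thm:pestov}, inequality \eqref{eq:pestov} says that $\mathcal Q(\vgrad u)\geq0$.

To compare this with the previous setting, use one coordinate of $M$ as time, and let $L$ be the length element of the graphs $(x(t),t)$, so that $n=d-1$. A field $F$ corresponds to the normal component $Z$ of $(F,0)$. The two have the same index form, since the second variation of length ignores tangential components. The Liouville measure is $dx\,dp$ times arclength. Finally, tangential vectors annihilate the tangent spaces of the unit cosphere, so $Z$ and $(F,0)$ induce the same $1$-form $F\cdot dp$ on it. Thus $Z=\vgrad u$ corresponds to $F=u_p$.

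In general $M$ has no global time coordinate, so we replace the slice $t=t_1$ of the last proof by a small neighborhood of a point.

\begin{proof}[Proof of item \ref{it:rlow} of Theorem \ref{thm:riemannian}]
Suppose that a nonperiodic geodesic has conjugate points. Its compact segments have finitely many self-intersections. We can therefore choose a point $x_1$ on it, an open set $O\subset S_{x_1}M$, and times $0<t_*<T$ with the following properties. The injectivity radius at $x_1$ exceeds $2t_*$. Every geodesic with initial vector in $O$ has a point conjugate to $x_1$ at a time in $(t_*,T)$, and is defined up to time $T+t_*$ without returning to $x_1$. Let $t_1=0$, and take $\theta$ even and supported in $(-t_*,t_*)$.

For $v\in S_{x_1}M$ and $\xi\perp v$, let $B(t)\xi$ be the Jacobi field along the geodesic of $v$ with initial value $0$ and initial derivative $\xi$. For $b\perp v$ and small $h>0$, transport $v$ radially to $\exp_{x_1}(hb)$ and then flow for time $t$. By our choices, this defines coordinates $(t,v,b)$ on $SM$, valid on any compact subset of
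\[\{|t|<t_*\}\cup\{0<t<T,\ v\in O\}\]
once $h$ is small. In them $X=\partial_t$, and the Liouville measure is $h^{d-1}(1+O(h))\,dt\,dv\,db$.

Take $\psi\in C_c^\infty(T_{x_1}M)$ with nonzero integral, and let $\psi_h=\psi(h^{-1}\exp_{x_1}^{-1}(\cdot))$. Writing $\gamma_w$ for the geodesic of $w\in SM$, define
\[u_h(w)=\mathrm{p.v.}\!\int\frac{\theta(s)}s\,\psi_h(\gamma_w(-s))\,ds.\]
This is a smooth function, supported where $|t|<t_*$ and $|b|\leq C$. For $e\perp w$, let $J_e$ be the Jacobi field along $\gamma_w$ with $J_e(0)=0$ and $\dot J_e(0)=e$. Then
\[\langle\vgrad u_h,e\rangle=\int\theta(s)\,d\psi_h\Big(\frac{J_e(-s)}s\Big)\,ds.\]
Substitute $s=t-h\sigma$. The integrand becomes a function of $(t,v,b,\sigma,h)$ that is smooth up to $h=0$, with bounded support in $\sigma$. At $h=0$, constancy of the Wronskian gives $\langle\xi,J_e(-t)\rangle=-\langle B(t)\xi,e\rangle$. Hence
\[\vgrad u_h\longrightarrow-a(t)B(t)\nabla_b\Psi,\qquad\Psi(v,b)=\int\psi(b+\sigma v)\,d\sigma,\]
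uniformly together with the derivative in $t$.

Next let $U(t,v,b)$ be smooth, with compact support in $\{0<t<T,\ v\in O\}$. The derivative of $hb$ along the vertical vector $e$ is $J_e(-t)+O(h)$. So $\vgrad(hU)\to-B(t)\nabla_bU$ in the same sense. Apply \eqref{eq:pestov} to $u_h+hU$, divide by $h^{d-1}$, and let $h\to0$. This gives
\[\iint Q_{\gamma_v}\big(B\nabla_b(a\Psi+U)\big)\,db\,dv\geq0,\]
with the index form taken over $[-t_*,T]$. By approximation, $U$ may be a Schwartz function of $b$.

The Fourier transform of $\Psi$ in $b$ is a constant multiple of $\hat\psi|_{v^\perp}$. Choose $\hat U=c\hat\Psi$, where $c(t,v,\xi)$ has compact support in $\{0<t<T,\ v\in O,\ \xi\neq0\}$. Plancherel's theorem yields
\[\iint Q_{\gamma_v}\big((a+c)B\xi\big)\,|\hat\psi(\xi)|^2\,d\xi\,dv\geq0.\]
Apply Lemma \ref{lem:pole} with $dm=|\hat\psi|^2d\xi\,dv$. Since $\hat\psi\neq0$ near the origin and $\dim v^\perp\leq2$, its conclusion contradicts Remark \ref{rmk:divergence}.

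The last assertion of item \ref{it:rlow} follows because having conjugate points is an open condition.
\end{proof}

\section{Insufficiency of exact variations in higher dimensions}\label{sec:insufficiency}

From now on $n\geq3$, and lengths in $\R^n$ are Euclidean.

\subsection{The Lagrangians}

Let $\ell(t)=(\cos t,\sin t,0,\dots,0)$. Let $k$ be a smooth function that is positive on $(-\frac12,\frac12)$ and zero elsewhere. On $H^1_0(I;\R^n)$, consider the index form
\[Q_0(\phi)=\int_I|\dot\phi|^2-k\,(\ell\cdot\phi)^2\,dt.\]
If $\mathcal G$ is the Dirichlet Green function of $-d^2/dt^2$, the kernel $\mathcal G(t,s)\,\ell(t)\cdot\ell(s)$ is strictly positive on $[-\frac12,\frac12]^2$. By the Perron-Frobenius theorem, its largest eigenvalue on $L^2(k\,dt)$ is simple and has a positive eigenfunction. Multiply $k$ by a constant so that this eigenvalue is $1$. Then $Q_0\geq0$, and the kernel of $Q_0$ is spanned by a single Jacobi field $J_0$, with $\ell\cdot J_0>0$ on $[-\frac12,\frac12]$.

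If a Jacobi field has two zeros in $I$, its restriction between them, extended by zero, lies in that kernel. So \emph{$J_0$ has no zero in $(-1,1)$, and a Jacobi field that is not a multiple of $J_0$ has at most one zero in $I$.}

Let $x^\perp$ be the component of $x$ orthogonal to $J_0(t)$. Given $\Lambda>0$ and a nonnegative $\kappa\in C_c^\infty(-\frac12,\frac12)$ with integral one, put
\[V(x,t)=\tfrac12k(t)(\ell(t)\cdot x)^2+\kappa(t)\big[(x\cdot J_0(t))\,|x^\perp|^2-\Lambda|x|^4\big].\]
Only a neighborhood of $x=0$ will matter. We treat simultaneously the two families
\begin{equation}\label{eq:lagrangians}
L^\tau=\tfrac12|v|^2-(1+\tau)V,\qquad L^\tau=\big(1-(1+\tau)V\big)\sqrt{1+|v|^2}-1.
\end{equation}
They agree up to order three at $x=v=0$, and they depend only on $v$ for $|t|\geq\frac12$. The curve $\gamma\equiv0$ is an orbit. Its index form is $Q_0$ when $\tau=0$, and it has conjugate points when $\tau>0$.

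Denote by $J^\pm_b$ the Jacobi field of $Q_0$ with $J^\pm_b(\pm1)=0$ and $\dot J^\pm_b(\pm1)=b$.

\begin{lem}\label{lem:lens}
One can choose $\kappa$ and $\Lambda$ so that the following hold.
\begin{enumerate}
\item\label{it:wedge} A Jacobi field $J$ of $Q_0$ with $J\wedge J_0\equiv0$ is a constant multiple of $J_0$.
\item\label{it:twist} The pairing
\[(b,b')\mapsto\int_IV_{xxx}(0,t)(J_0,J^-_b,J^+_{b'})\,dt\]
between $\dot J_0(-1)^\perp$ and $\dot J_0(1)^\perp$ is nondegenerate.
\item\label{it:isolated} For $\frac12|v|^2-V$, all sufficiently small nonzero orbits have positive definite index form.
\end{enumerate}
\end{lem}
\begin{proof}
If $J=cJ_0$ on $(-1,1)$, then $\ddot cJ_0+2\dot c\dot J_0=0$, so $\dot c|J_0|^2$ is constant. If this constant were nonzero, $J_0$ would stay on a fixed line. This is impossible because $\ddot J_0=-k(\ell\cdot J_0)\ell$. That proves item \ref{it:wedge}.

The integrand in item \ref{it:twist} is $2\kappa|J_0|^2(J^-_b)^\perp\cdot(J^+_{b'})^\perp$. Each map $b\mapsto J^\pm_b(0)$ is an isomorphism of $\R^n$ that sends $\dot J_0(\pm1)$ to $J_0(0)$. So $b\mapsto J_b^\pm(0)^\perp$ is an isomorphism from $\dot J_0(\pm1)^\perp$ to $J_0(0)^\perp$. It suffices to concentrate $\kappa$ near $t=0$.

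For item \ref{it:isolated}, the lowest Dirichlet eigenvalue of $-d^2/dt^2-V_{xx}(\gamma(t),t)$ is a smooth function of the orbit near $\gamma=0$, where it vanishes. Its differential there is zero, because $V_{xxx}(0,t)(J_0,J_0,\cdot)=0$. Its Hessian in the direction of a Jacobi field $J$ is a form independent of $\Lambda$, plus a term bounded below by $c\Lambda\int\kappa|J_0|^2|J|^2dt$ with $c>0$. This is positive definite for large $\Lambda$.
\end{proof}

We magnify the picture, replacing $L^\tau$ by
\[L(x,v,t)=r^{-2}L^\tau(rx,rv,t),\qquad r>0,\quad0\leq\tau\leq r.\]
Orbits of $L$ are labelled by $z=(\gamma(-1),\dot\gamma(-1))\in\R^{2n}$, so fields become functions of $(t,z)$. For a compactly-supported field $F$, write
\[Q(F)=\int q(F,\dot F)\,dx\,dp\,dt.\]
The \emph{curl} of $F$ is $\partial_p\wedge F$; it vanishes if $F$ is exact. We denote by $\|\cdot\|$ the norm of $L^2(dt\,dz)$. The main estimate says that $Q$ can be negative only on account of the curl.

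\begin{prop}\label{prop:main}
There are $r_0,C>0$ such that, for $r\leq r_0$ and $0\leq\tau\leq r$, every field $F$ supported in $|z|\leq1$, with curl $\omega$, satisfies
\[Q(F)\geq-Cr^{1/3}\|\dot\omega\|^2-Cr^{-3}\|\omega\|^2.\]
\end{prop}

We first deduce the examples. The proposition is proved in Sections \ref{sec:localization}--\ref{sec:conclusion}.

\subsection{Examples}

Fix a smooth function $0\leq\chi(z)\leq1$, supported in $|z|\leq1$ and equal to $1$ on $|z|\leq\frac12$. Since $1-\chi$ is nonnegative and has bounded second derivatives, $|\nabla\chi|^2\leq C(1-\chi^2)$. If $F$ is exact, the curl of $\chi F$ is $\chi_p\wedge F$. Both $\chi_p$ and its derivative along orbits are bounded by $C|\nabla\chi|$. So Proposition \ref{prop:main} gives
\begin{equation}\label{eq:collar}
Q(\chi F)\geq-C\int_{|z|\leq1}(1-\chi^2)\big(r^{1/3}|\dot F|^2+r^{-3}|F|^2\big)\,dx\,dp\,dt,
\end{equation}
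with $C$ independent of $r$.

\begin{proof}[Proof of item \ref{it:high} of Theorem \ref{thm:main}]
Use the first family in \eqref{eq:lagrangians}. By item \ref{it:isolated} of Lemma \ref{lem:lens}, we can fix first $r$ and then $\tau\in(0,r]$ so small that
\[Q_\gamma(\phi)\geq c\int_I|\dot\phi|^2+|\phi|^2\,dt,\qquad c>0,\]
for all orbits with $\frac14\leq|z|\leq2$. Let $\psi(z)\geq0$ be smooth, supported in this shell, and equal to $1$ on $\frac12\leq|z|\leq1$. Set $d\nu=(\chi^2+K\psi)\,dz$. For an exact field,
\[\int Q_\gamma(F)\,d\nu=Q(\chi F)+K\int\psi\,Q_\gamma(F)\,dz.\]
By \eqref{eq:collar}, this is nonnegative if the constant $K$ is large. All orbits near $z=0$ have conjugate points.
\end{proof}

\begin{proof}[Proof of item \ref{it:rhigh} of Theorem \ref{thm:riemannian}]
Let $n=d-1$ and $\tau=r$. Up to an additive constant, the second Lagrangian in \eqref{eq:lagrangians} is the length element of
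\[\big(1-(1+\tau)V\big)^2\,(|dx|^2+dt^2).\]
Let $M=\{|x|<\varepsilon\}\times(-1,1)$, with this metric. Its axis has conjugate points.

The function $\chi$, read in the magnified coordinates, gives two flow-invariant functions $\chi_\pm$ on $SM$, one for each orientation of the axis. Their supports are disjoint. Let $\rho=1-\chi_+^2-\chi_-^2$. For $Z=\vgrad u$ with $u\in C_c^\infty(SM)$,
\[\mathcal Q(Z)=\mathcal Q(\chi_+Z)+\mathcal Q(\chi_-Z)+\int_{SM}\rho\,\big(|XZ|^2-\langle R(Z,v)v,Z\rangle\big).\]
We estimate the first two terms by \eqref{eq:collar}, through the correspondence of Section \ref{sec:geodesic}. Undoing the magnification multiplies both sides of \eqref{eq:collar} by the same factor. Also, $|F|\leq C|Z|$ and $|\dot F|\leq C(|XZ|+|Z|)$. Hence, once $r$ is fixed small enough,
\[\mathcal Q(Z)\geq\int_{SM}\rho\,\big(\tfrac12|XZ|^2-C_r|Z|^2\big),\]
where $C_r$ does not depend on $\varepsilon$.

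As $\varepsilon\to0$, the lengths of the maximal geodesics of $M$ on which $\rho\neq0$ tend to zero uniformly. Otherwise a sequence of segments of them would converge to a segment of the axis, near whose tangent vectors $\rho=0$. For small $\varepsilon$, Wirtinger's inequality on each of these geodesics gives $\mathcal Q(Z)\geq0$. On the remaining geodesics $t$ is strictly monotone, so no geodesic is periodic.
\end{proof}

\subsection{Localization in frequency}\label{sec:localization}

In the rest of the section, $r$ is small, and $C,c>0$ denote constants independent of $r$, $\tau$ and $F$. The fields and their potentials will be supported in a fixed ball of orbits. On that ball the Lagrangian and its flow are smooth in $(r,\tau)$ up to $(0,0)$. Hence they differ from their values at $(0,0)$ by $O(r)$, with all derivatives. We cut off these differences outside a larger ball.

We use the standard pseudodifferential calculus in $z$ \cite[Section 18.1]{hormander}. Symbol bounds are uniform in $r$, $\tau$ and $t$, and they also hold for derivatives in $t$. A hat denotes the unitary Fourier transform in $z$, with dual variable $\zeta=(\xi,\eta)$, and $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$. The norm of $L^2(I;H^s(\R^{2n}))$ is $\|\cdot\|_s$. Our functions vanish at $t=\pm1$, so $\|u\|_s\leq C\|\dot u\|_s$.

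Write $Q_0(F)=\int Q_0(F(\cdot,z))\,dz$. Then
\[Q=Q_0+rS,\qquad\partial_p=iJ_D(t)+r\mathcal V(t).\]
Here $S$ is the integral of a quadratic form in $(F,\dot F)$, and $\mathcal V$ consists of vector fields; both have uniformly smooth coefficients. The Fourier multiplier $J_D(t)$ has symbol $J_\zeta(t)$, the Jacobi field of $Q_0$ that equals $\eta-(t+1)\xi$ for $t\leq-\frac12$. Define $\zeta_0$ by $J_{\zeta_0}=J_0$.

Let $\Gamma$ be a closed conic neighborhood of $\pm\zeta_0$ such that $J_\zeta(t)\neq0$ for $\zeta\in\Gamma\setminus\{0\}$ and $|t|\leq\frac78$. Take an even symbol of order zero with values in $[0,1]$ that, for $|\zeta|\geq1$, vanishes in a conic neighborhood of $\pm\zeta_0$ and equals $1$ outside $\Gamma$. Convolve it with an even Schwartz probability density whose Fourier transform is supported in the unit ball. The result is a symbol $e(\zeta)$ with $0\leq e<1$. It is rapidly decreasing in a cone about $\pm\zeta_0$, and $1-e$ is rapidly decreasing in the directions outside $\Gamma$. Put
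\[E=e(D),\qquad P=1-E^2,\qquad G=PF,\qquad N=\|E\dot F\|+\|\dot F\|_{-1}.\]
The field $G$ is supported in $|z|\leq3$.

\begin{lem}\label{lem:localization}
We have
\begin{align}
Q(F)&\geq Q(G)+Q_0(EF)-CrN^2,\label{eq:split}\\
N^2&\leq C\big(Q_0(EF)+\|\omega\|^2+\|\dot G\|_{-1}^2\big).\label{eq:N}
\end{align}
The curl of $G$ is $P\omega+r\omega'$, where $\omega'=K_0EF+K_{-1}F$ and each $K_j$ is an operator of order $j$ microsupported in $\Gamma$. In particular, $\|\dot\omega'\|\leq CN$.
\end{lem}
\begin{proof}
Since $Q_0\geq0$ and $1-(1-e^2)^2\geq e^2$, we have $Q_0(F)\geq Q_0(G)+Q_0(EF)$. In $S(F)-S(G)=S(E^2F,(1+P)F)$, move one factor $E$ to the second argument. The commutator with the coefficients has order $-1$, so the expression is $O(N^2)$. This proves \eqref{eq:split}.

The form $Q_0$ controls the squared $H^1$ distance to the multiples of $J_0$. Together with item \ref{it:wedge} of Lemma \ref{lem:lens}, this gives
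\[\int_I|\dot\phi|^2dt\leq C\Big(Q_0(\phi)+\langle\zeta\rangle^{-2}\int_I|J_\zeta\wedge\phi|^2dt\Big)\]
for $|\zeta|\geq1$ outside a small cone about $\pm\zeta_0$. For the remaining $\zeta$ we have $e\leq C\langle\zeta\rangle^{-1}$. Thus
\[N^2\leq C\big(Q_0(EF)+\|J_D\wedge EF\|_{-1}^2+\|\dot F\|_{-1}^2\big).\]
Now $iJ_D\wedge EF=E\omega-r\mathcal V\wedge EF-r[E,\mathcal V]\wedge F$, so $\|J_D\wedge EF\|_{-1}\leq\|\omega\|+CrN$. Because $e<1$, for every $\varepsilon>0$ we have $\langle\zeta\rangle^{-1}\leq\varepsilon e+C_\varepsilon\langle\zeta\rangle^{-1}(1-e^2)$. Hence $\|\dot F\|_{-1}\leq\varepsilon N+C_\varepsilon\|\dot G\|_{-1}$. Absorbing the small multiples of $N$ gives \eqref{eq:N}.

Finally, the curl of $G$ is $P\omega-r[\mathcal V,E^2]\wedge F$, and $[\mathcal V,E^2]=2[\mathcal V,E]E+[E,[\mathcal V,E]]$.
\end{proof}

\subsection{Removing the curl}

On the intervals $I_\pm=\{t\in I:\pm t\geq\frac12\}$ the motion is free, and we use the charts $z_\pm=(\gamma(\pm1),\dot\gamma(\pm1))$ on the space of orbits; thus $z_-=z$. In the chart $z_\pm$ and for $t\in I_\pm$, the operators $\partial_x$ and $\partial_v$ have the symbols $i\xi$ and $i(\eta-(t\mp1)\xi)$, with no error. Let $\eta_\perp$ be the component of $\eta$ orthogonal to $\xi$, and let
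\[\varrho(\zeta)=1+\frac{|\xi\wedge\eta|}{|\zeta|}\leq1+|\eta_\perp|.\]
(The expression $\xi\wedge\eta$ is the symbol of John's equations \cite{john}.) The function $\varrho$ is Lipschitz, so multiplication by a test function is bounded for the norm $\|\varrho\hat u\|$.

\begin{lem}\label{lem:curl}
We can write $G=f_p+W_-+W_0+W_+$, where $f$ and the $W_j$ are real and smooth, are supported in a fixed ball of orbits, and vanish at $t=\pm1$. The field $W_\pm$ is supported in $\pm t\geq\frac34$. Moreover, $W_j=W_j'+W_j''$ with
\[\|W_j'\|_*\leq C\|\omega\|,\qquad\|\dot W_j'\|_*\leq C\|\dot\omega\|,\qquad\|W_j''\|_*+\|\dot W_j''\|_*\leq CrN.\]
Here $\|u\|_*$ means $\|u\|_1$ for $j=0$, and $\|\varrho\hat u\|$ in the chart $z_\pm$ for $j=\pm$.
\end{lem}
\begin{proof}
Take a partition of unity $\theta_-+\theta_0+\theta_+$ on $I$, with $\theta_\pm$ supported in $\pm t>\frac34$ and $\theta_0$ in $|t|<\frac78$. We decompose each $\theta_jG$ separately. In each case $W_j$ will be a linear operator applied to $P\omega+r\omega'$, and the two summands give $W_j'$ and $W_j''$.

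For $j=0$, apply the operator $T$ of Theorem \ref{thm:bogovskii} in the variable $p$. It gives the potential $\theta_0T(G\cdot dp)$ and the remainder $W_0\cdot dp=\theta_0T(P\omega+r\omega')$. On $\Gamma$, for $|t|\leq\frac78$, the frequency dual to $p$ is comparable to the total frequency. So the symbol of $T$ is there a symbol of order $-1$ in all the variables. Consequently $TP$, $TK_0$ and $TK_{-1}$ have orders $-1$, $-1$ and $-2$, and the estimates follow.

For $j=\pm$, regard $\alpha=\theta_\pm G\cdot dp$ as a $1$-form in $v$, and take its Fourier transform in $x$ only. For $\xi\neq0$, split $v=(v_\parallel,v_\perp)$ into components parallel and orthogonal to $\xi$, and write $\alpha=\alpha_\parallel\,dv_\parallel+\alpha_\perp$. Let $T$ now act in the $n-1\geq2$ variables $v_\perp$. Then
\[\beta:=\alpha-d_v(T\alpha_\perp)=T(d_\perp\alpha_\perp)+T(d_\perp\alpha_\parallel-\partial_\parallel\alpha_\perp)\,dv_\parallel.\]
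The arguments of $T$ on the right are the components of $d_v\alpha$. Hence
\[\|\beta\|+\|\nabla_\perp\beta\|\leq C\|d_v\alpha\|.\]
The derivative along orbits is $\partial_t+i|\xi|v_\parallel$. It commutes with $T$, so the same estimate holds for the dotted quantities.

Since $T$ commutes with orthogonal maps, these bounds are uniform in $\xi$, and the inverse Fourier transforms are real and smooth. They have bounded support in $v$. In the chart $z_\pm$, the symbol of $\nabla_\perp$ is $i\eta_\perp$, so we have controlled $\|\beta\|_*$ and $\|\dot\beta\|_*$. Finally, multiply both $T\alpha_\perp$ and $\beta$ by a fixed test function of $x$ that equals $1$ on the support of $G$. This commutes with $d_v$ and restores compact support.
\end{proof}

\subsection{A Hardy inequality}

The next lemma is where item \ref{it:twist} of Lemma \ref{lem:lens} is used. It is modelled on the Hardy-Kato inequality $|y|^{-1}\leq C|D_y|$ in $\R^{n-1}$, which holds for $n-1\geq2$ and fails on the line. We prove it by commuting with a regularization of $y/|y|$, in the manner of Morawetz \cite{morawetz}.

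\begin{lem}\label{lem:hardy}
Let $f$ be real and smooth, supported in a fixed ball of orbits, and zero at $t=\pm1$. Let $h=\dot f$. In the chart $z_-$, with $\Gamma_-=\{4\,\xi\cdot\eta\leq|\xi|^2\}$,
\[\int_{\Gamma_-}\frac{\langle\zeta\rangle^2}{\varrho^2}\,|\hat f(-\tfrac12,\zeta)|^2\,d\zeta\leq\frac Cr\,\|h_p\|^2.\]
The same holds with the direction of time reversed.
\end{lem}
\begin{proof}
\emph{Reduction to the direction $\zeta_0$.} Poincar\'e's inequality in $p$ gives $\|h\|\leq C\|h_p\|$, which takes care of bounded frequencies. Suppose that $J_\zeta(t)\neq0$ for $t\in[t',t'']$ and all nonzero $\zeta$ in a closed cone. For small $r$, the operator $\partial_p$ is elliptic there. So every multiplier $\Pi$ of order zero supported in the cone satisfies
\begin{equation}\label{eq:elliptic}
\|\Pi(f(t'')-f(t'))\|_{H^1}\leq C\|h_p\|.
\end{equation}

If $\zeta\in\Gamma_-\setminus\R\zeta_0$, then $J_\zeta$ has at most one zero, and $J_\zeta(-\frac12)\neq0$. Thus \eqref{eq:elliptic} applies near $\zeta$ on $[-1,-\frac12]$ or on $[-\frac12,1]$, and it gives the required bound there. By compactness, and since $f$ is real, it remains to treat a multiplier $\Pi$ supported in a cone about $\zeta_0$, which we may fix as small as we like. There, \eqref{eq:elliptic} allows us to replace $f(-\frac12)$ by $w=f(\frac12)$.

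\emph{Duality.} In the chart $z_+$,
\[\int_{1/2}^1\frac{dt}{1+|\eta-(t-1)\xi|^2}\leq\frac C{\langle\zeta\rangle\varrho}.\]
Indeed, the integrand is $O(\langle\zeta\rangle^{-2})$ if $|\eta|\geq|\xi|$, and the integral over $\R$ is $\pi/(|\xi|\langle\eta_\perp\rangle)$. Since $w=-\int_{1/2}^1h\,dt$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:rightend}
\int\langle\zeta\rangle\varrho\,|\hat w|^2d\zeta\leq C\|h_p\|^2\qquad\text{in the chart }z_+.
\end{equation}

Let $D_\pm=-i\partial/\partial z_\pm$. For a Schwartz function $g$, we can write
\[\big(\langle D_-\rangle\Pi w,g\big)_{L^2(dz_-)}=\big(\langle D_+\rangle w,\phi\big)_{L^2(dz_+)},\qquad\phi=Kg.\]
Here $K=\langle D_+\rangle^{-1}\chi_1\Pi^*\langle D_-\rangle$, where $\chi_1$ is a test function equal to the Jacobian on the ball supporting $f$. The operator $K$ has order zero, and is microsupported over a fixed ball and in the small cone. By \eqref{eq:rightend} and duality, it suffices to show that
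\begin{equation}\label{eq:dual}
r\int\frac{\langle\zeta\rangle}\varrho\,|\hat\phi|^2d\zeta\leq C\int\varrho^2|\hat g|^2d\zeta,
\end{equation}
where the left side is computed in the chart $z_+$ and the right side in $z_-$.

\emph{Poisson brackets.} In the chart $z_\pm$, consider the symbol
\[\sigma^\pm=\eta-\frac{\eta\cdot\dot J_0(\pm1)}{\xi\cdot\dot J_0(\pm1)}\,\xi,\]
cut off to high frequencies in a fixed cone about $(-\dot J_0(\pm1),0)$. For $r=\tau=0$, this last covector is $\zeta_0$ written in the chart $z_\pm$. The symbol $\sigma^\pm$ has order one, takes values in $\dot J_0(\pm1)^\perp$, and satisfies $|\sigma^\pm|\leq C\varrho$.

Let $b\perp\dot J_0(-1)$ and $b'\perp\dot J_0(1)$. We first compute the principal part of $\{b\cdot\sigma^-,b'\cdot\sigma^+\}$ at $(0,\zeta_0)$ for the unmagnified Lagrangian $L^0$, ignoring an overall sign. At that point, $b\cdot\sigma^-$ agrees to first order with the symbol $b\cdot\eta$ of the vertical field $b\cdot\partial_v$ at time $-1$. This field agrees to first order with the Hamiltonian vector field of $b\cdot\gamma(-1)$. The same holds at time $1$. Hence the bracket is the derivative of
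\[\{b\cdot\gamma(-1),b'\cdot\gamma(1)\}=b'\cdot J(1)\]
in the direction symplectically dual to $\zeta_0$, which is $J_0$. Here $J$ is the Jacobi field along $\gamma$ that starts from zero with momentum $b$. Its derivative $J'$ in the direction $J_0$ has zero initial data and solves
\[\ddot J'+V_{xx}J'=-V_{xxx}(J_0,J_b^-,\cdot).\]
Pairing with $J^+_{b'}$ and integrating by parts, we find that $b'\cdot J'(1)$ is the pairing in item \ref{it:twist} of Lemma \ref{lem:lens}.

After magnification, the bracket at $(z,\zeta)$ is $r$ times the unmagnified bracket at $(rz,\zeta)$. So, in suitable bases of the two hyperplanes,
\begin{equation}\label{eq:bracket}
\{\sigma_j^-,\sigma_l^+\}=r|\zeta|\,(\delta_{jl}+O(\varepsilon)),\qquad1\leq j,l\leq n-1,
\end{equation}
at high frequencies near the microsupport of $K$. The number $\varepsilon$ can be made as small as we wish by shrinking the cone and $r_0$.

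\emph{The commutator.} We work in the chart $z_+$. The change of charts is linear up to $O(r)$, so $\sigma_j^-(D_-)$ is a Fourier multiplier plus $rH_j$, where $H_j$ has order one and a symbol rapidly decreasing in $z_+$. In Fourier variables, the kernel of $H_j$ is $O(\langle\zeta'\rangle\langle\zeta-\zeta'\rangle^{-\infty})$.

For a large constant $m$, write $\langle y\rangle_m=(m^2+|y|^2)^{1/2}$ and define the multipliers
\[b_j=\frac{\sigma_j^+}{\langle\sigma^+\rangle_m},\qquad b_{jl}=\frac{\partial b_j}{\partial\sigma_l^+},\qquad\lambda^2=\frac{\langle\zeta\rangle_m}{\langle\sigma^+\rangle_m}.\]
They satisfy
\begin{equation}\label{eq:trace}
\sum_jb_{jj}\geq\frac{n-2}{\langle\sigma^+\rangle_m},\qquad|b_{jl}|\leq\frac1{\langle\sigma^+\rangle_m},\qquad\Big|\frac{\lambda(\zeta')}{\lambda(\zeta)}-1\Big|\leq\frac Cm|\zeta-\zeta'|.
\end{equation}
The last bound holds because $\langle\zeta\rangle_m$ and $\langle\sigma^+\rangle_m$ are uniformly Lipschitz and at least $m$. Taylor's formula for $b_j$, as a function of $\sigma^+$, gives
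\[i[H_j,b_j]=\sum_li[H_j,\sigma_l^+]\,b_{jl}+R_j.\]
The Fourier kernel of $R_j$ is $O(\langle\zeta'\rangle\langle\sigma^+(\zeta')\rangle_m^{-2}\langle\zeta-\zeta'\rangle^{-\infty})$. By Schur's test, $\lambda^{-1}R_j\lambda^{-1}$ has norm at most $C/m$ on $L^2$.

By \eqref{eq:bracket}, we can write
\[i[H_j,\sigma_l^+]=(\delta_{jl}+E_{jl})\langle D_+\rangle_m+R_{jl},\]
where $K^*R_{jl}$ is bounded on $L^2$, and $E_{jl}$ has order zero, is independent of $m$, and has a symbol of size $O(\varepsilon)$ with compact support in $z_+$. After cutting off low frequencies, $E_{jl}$ has norm $O(\varepsilon)$. By \eqref{eq:trace} and Schur's test, $\lambda^{-1}E_{jl}\lambda$ has norm at most $O(\varepsilon)+C_\varepsilon/m$. Altogether,
\[\re\sum_j\big(i[H_j,b_j]\phi,\phi\big)\geq\Big(n-2-O(\varepsilon)-\frac{C_\varepsilon}m\Big)\|\lambda\hat\phi\|_{L^2}^2-C_{\varepsilon,m}\|g\|_{L^2}^2.\]
Since $n\geq3$, we can fix $\varepsilon$ and then $m$ so that the coefficient is at least $\frac12$.

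On the other hand, $r[H_j,b_j]=[\sigma_j^-(D_-),b_j]$. The multiplier $b_j$ is bounded. The operator $\sigma_j^-(D_-)$ differs from its adjoint by a bounded operator, and $[\sigma_j^-(D_-),K]$ is bounded. Hence
\[r\,\big|\big([H_j,b_j]\phi,\phi\big)\big|\leq C\big(\|\sigma_j^-(D_-)g\|_{L^2}+\|g\|_{L^2}\big)\|g\|_{L^2}\leq C\int\varrho^2|\hat g|^2d\zeta.\]
As $\lambda^2\geq c\langle\zeta\rangle/\varrho$, this proves \eqref{eq:dual}. The properties that we used are symmetric in the two ends of $I$, so the reversed statement holds too.
\end{proof}

\subsection{Proof of the main estimate}\label{sec:conclusion}

We need an identity for fields that are exact up to a remainder. When $W=0$ it is the Hamiltonian form of the Pestov identity; compare \cite{amirov}.

\begin{lem}\label{lem:identity}
Let $f$ and $W$ be compactly supported and vanish at $t=\pm1$, and let $h=\dot f$. In the coordinates $(x,p,t)$,
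\[Q(f_p+W)=\int\big[q(W,h_p+\dot W)+2h_x\cdot W\big]\,dx\,dp\,dt.\]
\end{lem}
\begin{proof}
Let $u=f_p$, $w=-f_x$, $u'=\dot u-h_p$ and $w'=\dot w+h_x$. If $H$ is the Hamiltonian, then $h=f_t+H_p\cdot f_x-H_x\cdot f_p$. Differentiating this gives $u'=H_{px}u+H_{pp}w$ and $w'=-H_{xx}u-H_{xp}w$. Equivalently,
\[w=L_{vx}u+L_{vv}u',\qquad w'=L_{xx}u+L_{xv}u'.\]
So, with $Y=h_p+\dot W$, the integrand of $Q(f_p+W)$ is
\begin{align*}
q(u+W,u'+Y)&=w'\cdot(u+2W)+w\cdot(u'+2Y)+q(W,Y)\\
&=\tfrac d{dt}\big[w\cdot(u+2W)\big]+(h_x\cdot f_p-h_p\cdot f_x)+2h_x\cdot W+q(W,Y).
\end{align*}
The total derivative and the Poisson bracket have integral zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Decompose $G=f_p+W$ as in Lemma \ref{lem:curl}, with $W=W_-+W_0+W_+$, and let $h=\dot f$. Put
\[A=\|\dot\omega\|+rN,\qquad B^2=\|\omega\|\,\|\dot\omega\|+r^2N^2.\]
Then $\|\dot W\|\leq CA$. Applying $\sup_t|u|^2\leq2\int|u||\dot u|\,dt$ separately to $\hat W_j'$ and $\hat W_j''$, we obtain
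\begin{equation}\label{eq:sup}
\int\varrho^2\sup_t|\hat W_\pm|^2d\zeta+\int\langle\zeta\rangle^2\sup_t|\hat W_0|^2d\zeta\leq CB^2
\end{equation}
in the chart $z_\pm$. The same holds after multiplying the $W_j$ by a uniformly smooth function. We estimate the integral in Lemma \ref{lem:identity} on three time intervals.

\emph{The middle interval.} For $|t|\leq\frac12$ we have $W=W_0$ and $q(W,Y)\geq\frac12|Y|^2-C|W|^2$. Integrate $h_x\cdot W_0$ by parts, and use $\|h\|\leq C\|h_p\|$ and \eqref{eq:sup}. The contribution of this interval is at least
\[\frac12\int_{|t|\leq1/2}|h_p+\dot W|^2\,dx\,dp\,dt-CB^2-C\|h_p\|B.\]

\emph{The end intervals.} We treat $I_-$; the other end is symmetric. Here $L$ depends only on $v$, and $L_{vv}=\mathrm{Id}+O(r)$. Let $U=W\det L_{vv}$. Up to an error $O(r)(\|h_p\|^2+A^2)$, the contribution of $I_-$ is
\[\int_{I_-}\int\big(|h_v+\dot U|^2+2h_x\cdot U\big)\,dz\,dt.\]
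Take the Fourier transform and fix $\zeta$ with $\xi\neq0$. Let $t_\zeta=-1+\xi\cdot\eta/|\xi|^2$, and let $\bar t$ be the point of $I_-$ closest to $t_\zeta$. Let $u$ be the component of $\hat U$ along $\xi$, and put
\[s=t-t_\zeta,\qquad\alpha=i|\xi|\hat h,\qquad\beta=\frac{u-u(\bar t)}s.\]
The component of $\widehat{h_v}$ along $\xi$ is $-s\alpha$. The integrand is therefore
\begin{multline*}
|i\eta_\perp\hat h+\partial_t\hat U_\perp|^2+|\dot u-s\alpha|^2+2\re\alpha\bar u\\
=|i\eta_\perp\hat h+\partial_t\hat U_\perp|^2+|s\dot\beta-s\alpha|^2+\frac d{dt}\big(s|\beta|^2\big)+2\re\alpha\,\overline{u(\bar t)}.
\end{multline*}
We go through the terms on the right.

Since $|s|\geq|t-\bar t|$, the one-dimensional Hardy inequality gives $\int|\beta|^2dt\leq4\int|\dot u|^2dt$. Also $s\dot\beta=\dot u-\beta$. So the total integral of the two squares, which is nonnegative, is at least $\frac12\int_{I_-}\int|h_v|^2dz\,dt-CA^2$.

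The third term has nonnegative integral over $I_-$. If $t_\zeta\in I_-$, both boundary terms have the right sign. Otherwise $\beta$ vanishes at the endpoint $\bar t$, and the other boundary term has the right sign.

The time integral of the last term is at most $2|\xi|\,|\hat f(-\frac12)|\,|u(\bar t)|$ in absolute value. After integration in $\zeta$, the part coming from $W_0$ is at most $C\|h_p\|B$, by \eqref{eq:sup}. The part coming from $W_-$ vanishes unless $\bar t\leq-\frac34$, that is, unless $\zeta\in\Gamma_-$. By Lemma \ref{lem:hardy} and \eqref{eq:sup}, it is at most $Cr^{-1/2}\|h_p\|B$.

\emph{Conclusion.} Let $\Sigma$ be the sum of the integrals of the squares retained on the three intervals. We have shown that
\[Q(G)\geq\Sigma-Cr(\|h_p\|^2+A^2)-CB^2-Cr^{-1/2}\|h_p\|B.\]
Both $\Sigma\geq0$ and $\Sigma\geq c\|h_p\|^2-CA^2$ hold, so $\Sigma\geq r^{1/3}(c\|h_p\|^2-CA^2)$. Young's inequality now gives
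\begin{align*}
Q(G)&\geq cr^{1/3}\|h_p\|^2-Cr^{1/3}A^2-Cr^{-4/3}B^2\\
&\geq cr^{1/3}\|h_p\|^2-Cr^{2/3}N^2-Cr^{1/3}\|\dot\omega\|^2-Cr^{-3}\|\omega\|^2.
\end{align*}
Combining this with \eqref{eq:split},
\[Q(F)\geq Q_0(EF)+cr^{1/3}\|h_p\|^2-Cr^{2/3}N^2-Cr^{1/3}\|\dot\omega\|^2-Cr^{-3}\|\omega\|^2.\]
Finally, $G=f_p+W$ implies $\|\dot G\|_{-1}\leq C(\|h\|+A)\leq C(\|h_p\|+A)$. For small $r$, inequality \eqref{eq:N} then yields
\[N^2\leq C\big(Q_0(EF)+\|h_p\|^2+\|\dot\omega\|^2\big).\]
So the term $Cr^{2/3}N^2$ is absorbed by the others once $r_0$ is small, and the proposition follows.
\end{proof}

\appendix

\section{Previous results}

\subsection{The index form}\label{sec:index}

The following facts are classical for Lagrangians with $L_{vv}>0$ and for geodesics; see for example \cite{ci}. The index form of an orbit on $[t',t'']$, with fixed endpoints, takes a negative value if, and only if, some time in $(t',t'')$ is conjugate to $t'$. This is also equivalent to the existence of two conjugate times in $(t',t'')$. In particular, the condition is open with respect to the orbit. If $J$ is a Jacobi field and $c_1,c_2$ are smooth functions, with $c_2$ vanishing at the endpoints, integration by parts gives
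\begin{equation}\label{eq:scalar}
Q_\gamma(c_1J,c_2J)=\int\dot c_1\dot c_2\,L_{vv}(J,J)\,dt.
\end{equation}
For normal Jacobi fields along a unit-speed geodesic, $L_{vv}$ is replaced by the metric.

\subsection{The Pestov identity}

\begin{thm}[{\cite[Proposition 2.2 and Remark 2.3]{psu}}]\label{thm:pestov}
On a Riemannian manifold of dimension $d$, every $u\in C_c^\infty(SM)$ satisfies
\[\|\vgrad Xu\|^2=\|X\vgrad u\|^2-\int_{SM}\langle R(\vgrad u,v)v,\vgrad u\rangle+(d-1)\|Xu\|^2,\]
with norms taken in $L^2$ of the Liouville measure.
\end{thm}

\subsection{Primitives with compact support}

\begin{thm}[{\cite[formula (3.13), Theorem 3.2 and Corollary 3.3]{cm}}]\label{thm:bogovskii}
Let $k\geq2$. There is a pseudodifferential operator $T$ of order $-1$ on $\R^k$ that lowers the degree of differential forms by one and has the following properties. It preserves the class of smooth forms supported in any closed ball of radius at least $1$ about the origin. For compactly-supported $u$, we have $Tdu=u$ if $u$ is a function, and $dTu+Tdu=u$ if $u$ is a $1$-form.
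\end{thm}

The operator is built from an arbitrary test function of integral one in the unit ball. We take this function to be radial. The formula for the kernel \cite[Definition 3.1]{cm} then shows that $T$ commutes with orthogonal maps.

\end{document}
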